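# On reduction of stochastic differential inclusions and Lyapunov stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Locally Lipschitz, regular functions are known to identify infeasible directions in deterministic differential inclusions. In this paper, such a reduction is established for inclusions $dX\in F(X,t)\,dt+\sigma(X,t)\,dB$, where $F$ is locally bounded and $\sigma$ is locally Lipschitz and arbitrarily degenerate. Almost everywhere along every solution, the noise and a Stratonovich-corrected drift are tangent to the kinks of any given regular function. The result yields a chain rule and a stability theorem for regular candidate Lyapunov functions whose derivatives along the noise are locally Lipschitz. For semialgebraic data, a suitable reduction removes every infeasible direction. Unlike in the deterministic theory, regular functions cannot be replaced by nonpathological ones: with additive noise, a solution can spend a positive fraction of its time in a closed set where every absolutely continuous trajectory spends zero time.

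## 1. Introduction

Systems with sliding mode controllers, quantizers, or dry friction are modeled by differential inclusions [1]. When such a system is perturbed by noise, the noise typically enters through a few channels and may vanish on parts of the state space. Solutions can then remain on a switching set for a positive amount of time, and stability depends on the directions that they use there.

In the absence of noise, these directions are restricted by the chain rule for regular functions, developed by Shevitz and Paden [2] and by Bacciotti and Ceragioli [3]. Kamalapurkar, Dixon, and Teel [4] observe that any locally Lipschitz, regular function $U$, unrelated to the Lyapunov function, can be used for this purpose: almost everywhere, $p^{\mathrm T}[\dot x\,;1]$ has the same value for all $p$ in the Clarke gradient of $U$. They also ask whether a smallest set of admissible directions exists. Regularity is only a convenient sufficient condition in this theory. The reduction holds for all nonpathological, or path differentiable, functions [5]–[7].

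These arguments differentiate $U$ along a solution, which is not possible in the presence of noise. Studies of noisy switching systems such as [8], [9] consider smooth switching surfaces that the noise crosses. Tangency of the noise and of the Stratonovich drift is familiar from stochastic invariance [10]–[12]. There, however, the drift is continuous and the solution never leaves the set, whereas the times at which a solution lies on a switching set need not contain any interval. Itô formulas for nonsmooth functions, such as [13]–[15], identify the martingale part but do not express the drift through the Clarke gradient.

In this paper, the reduction of [4] is extended to locally bounded drifts and locally Lipschitz noise coefficients, with no ellipticity or differentiability assumption (Thm. 1). The proof compares two copies of the local motion, observed at different times at which their driving noises agree. This comparison replaces the chain rule, and a stochastic chain rule is then obtained as a consequence (Thm. 2). It applies to regular functions with locally Lipschitz derivatives along the noise and leads to a stability theorem (Thm. 3). For semialgebraic data, the reduction gives the smallest closed set of admissible directions (Thm. 4).

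The extension is false for nonpathological functions (Thm. 5). The same construction gives an upper semicontinuous, convex-valued inclusion in which one state decays exactly like $e^{-t}$ under every locally integrable disturbance. When the disturbance is white noise, that state diverges almost surely along one of the solutions. For Lipschitz vector fields, such behavior is excluded by the support theorem [16]. Thus, a direction that is infeasible for all deterministic disturbances cannot, in general, be discarded under noise.

The paper is organized as follows. Sections 2 and 3 introduce the notation and the solution concept. Section 4 proves the reduction theorem, and Section 5 develops the chain rule. Section 6 treats stability and exactness. Section 7 constructs the counterexample, and Section 8 concludes.

## 2. Notation

The set $\mathcal D\subseteq\mathbb R^n$ is open, $\Omega:=\mathcal D\times\mathbb R$, and $[a\,;b]$ denotes a concatenated column vector. Points of $\Omega$ are also written $z=[x\,;t]$. Locally Lipschitz maps are denoted by $\operatorname{Lip}(\cdot,\cdot)$, and $|A|$ is the Lebesgue measure of $A\subset\mathbb R$.

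The Clarke gradient of $U\in\operatorname{Lip}(\Omega,\mathbb R)$ is denoted by $\partial U$. The function $U$ is *regular* if its one-sided directional derivatives exist and $U'(z;v)=\max_{p\in\partial U(z)}p^{\mathrm T}v$ for all $z$ and $v$. Convex functions of $\mathcal C^1$ maps are regular, as are finite maxima of regular functions [17, Sec. 2.3]. The function $U$ is *nonpathological* if, for every absolutely continuous curve $\gamma$, the set $\partial U(\gamma(s))^{\mathrm T}\dot\gamma(s)$ is a singleton for almost all $s$.

For processes, "almost everywhere" refers to $dt\times\mathbb P$. The letter $C$ denotes a constant that may change from line to line.

## 3. Stochastic differential inclusions

Throughout, $F:\Omega\rightrightarrows\mathbb R^n$ is locally bounded and $\sigma\in\operatorname{Lip}(\Omega,\mathbb R^{n\times m})$ has columns $\sigma_1,\dots,\sigma_m$. Consider
$$dX_t\in F(X_t,t)\,dt+\sigma(X_t,t)\,dB_t.\tag{1}$$

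**Definition 1.** Let $B$ be an $m$-dimensional Brownian motion on a filtered probability space that satisfies the usual conditions. A continuous adapted process $X$ on $[t_0,\tau)$ is a *solution* to (1) from $(x_0,t_0)$, with *drift* $b$, if the following hold. The process $b$ is progressively measurable, and $b_t\in F(X_t,t)$ almost everywhere. There are bounded stopping times $\tau_j\uparrow\tau$ such that, on each $[t_0,\tau_j]$, $X$ remains in a fixed compact subset of $\mathcal D$ and
$$X_t=x_0+\int_{t_0}^t b_s\,ds+\int_{t_0}^t\sigma(X_s,s)\,dB_s.$$
The solution is *maximal* if it leaves every compact subset of $\mathcal D$ on the event $\{\tau<\infty\}$, and *complete* if $\tau=\infty$ almost surely. △

Since $\sigma$ need not be differentiable, the Stratonovich correction is replaced by the difference quotient
$$c_r(x,t):=\frac1{2r}\sum_{k=1}^m\Big(\sigma_k\big(x+r\sigma_k(x,t),t\big)-\sigma_k(x,t)\Big),$$
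defined for small $r>0$. Where $\sigma$ is differentiable, $c_r\to\frac12\sum_k\frac{\partial\sigma_k}{\partial x}\sigma_k$ as $r\downarrow0$. Convergence of $c_r$ is not assumed.

## 4. Reduced stochastic differential inclusions

**Definition 2.** For a countable collection $\mathcal U\subset\operatorname{Lip}(\Omega,\mathbb R)$, let
$$T_{\mathcal U}(z):=\{v\in\mathbb R^{n+1}\mid (p-p')^{\mathrm T}v=0,\ \forall p,p'\in\partial U(z),\ \forall U\in\mathcal U\}.$$
The *$\mathcal U$-reduced map* $\tilde F_{\mathcal U}$ assigns to $z$ the set of all $q\in F(z)$ such that
$$[\sigma_k(z)\,;0]\in T_{\mathcal U}(z)\ \text{ for all }k,\qquad \lim_{r\downarrow0}\operatorname{dist}\big([q-c_r(z)\,;1],\,T_{\mathcal U}(z)\big)=0.\tag{2}$$
△

For $\sigma=0$ and regular functions, this is the reduced map of [4]. The following theorem is the main result.

**Theorem 1.** *If $\mathcal U\subset\operatorname{Lip}(\Omega,\mathbb R)$ is a countable collection of regular functions, then every solution to (1) satisfies $b_t\in\tilde F_{\mathcal U}(X_t,t)$ almost everywhere.*

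It suffices to prove the theorem on one interval $[t_0,\tau_j]$. Replace $\sigma$ by a bounded, globally Lipschitz map that agrees with it near the relevant compact set, and continue $X$ after $\tau_j$ with zero drift. Put $Z_t:=[X_t\,;t]$ and $v_t:=[b_t\,;1]$. Until the end of the proof, $\sigma$ is augmented by a zero row. Then
$$dZ_t=v_t\,dt+\sigma(Z_t)\,dB_t,$$
and $v$ may be taken bounded.

The proof uses three lemmas. The first, which is the only place where regularity enters, adapts a covering argument used for monotone operators [18].

**Lemma 1.** *There is a countable family $\mathscr S$ of compact subsets of $\Omega$ with the following property. If $U\in\mathcal U$, $\nu\in\partial U(z)-\partial U(z)$, and $\epsilon>0$, then some $\Sigma\in\mathscr S$ contains $z$ and satisfies*
$$|\nu^{\mathrm T}(y-y')|\le\epsilon\|y-y'\|,\qquad\forall y,y'\in\Sigma.\tag{3}$$

*Proof.* Take $U\in\mathcal U$, a closed ball $Q\subset\Omega$ with rational center and radius, rational vectors $p,p'$, and a rational $\delta>0$. Let $\Sigma$ be the compact set of all $y\in Q$ such that
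$$U(y')-U(y)\ge\max\{p^{\mathrm T}(y'-y),\,p'^{\mathrm T}(y'-y)\}-\delta\|y'-y\|,\qquad\forall y'\in Q.$$
These sets form $\mathscr S$. For $y,y'\in\Sigma$, adding the inequalities at $y$ and at $y'$ gives $|(p-p')^{\mathrm T}(y-y')|\le2\delta\|y-y'\|$.

Let $\nu=p_0-p_0'$ with $p_0,p_0'\in\partial U(z)$. Choose $\delta\le\epsilon/3$, and choose $p,p'$ within $\delta/2$ of $p_0,p_0'$. Since $U$ is locally Lipschitz, its difference quotients at $z$ converge uniformly over unit directions. By regularity, $z\in\Sigma$ for every sufficiently small $Q$ that contains $z$. Such a set satisfies (3). ∎

Let $\xi$ be an auxiliary $m$-dimensional Brownian motion, and let $\theta$ be independent of $\xi$ and uniform on $(0,1)$. For $z,v\in\mathbb R^{n+1}$, define
$$G_r(w):=\frac{\sigma(z+r\sigma(z)w)-\sigma(z)}r,\qquad I_r:=\theta v+\int_0^\theta G_r(\xi_s)\,d\xi_s,$$
$$\zeta_r:=z+r\sigma(z)\xi_\theta+r^2I_r.\tag{4}$$
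The pair $(z,v)$ is called *typical* if, for every $\Sigma\in\mathscr S$ that contains $z$, $r^{-2}\operatorname{dist}(\zeta_r,\Sigma)\to0$ in probability as $r\downarrow0$.

**Lemma 2.** *The pair $(Z_t,v_t)$ is typical almost everywhere.*

*Proof.* Fix $\Sigma\in\mathscr S$ and let
$$\Delta(z,v,h):=\mathbb E\min\{1,\,h^{-1}\operatorname{dist}(\zeta_{\sqrt h},\Sigma)\}.$$
For fixed $t$, put
$$\hat Z_s:=Z_t+sv_t+\int_t^{t+s}\sigma\big(Z_t+\sigma(Z_t)(B_u-B_t)\big)\,dB_u.$$
By independence of increments and Brownian scaling,
$$\Delta(Z_t,v_t,h)=\frac1h\int_0^h\mathbb E\big[\min\{1,h^{-1}\operatorname{dist}(\hat Z_s,\Sigma)\}\,\big|\,\mathcal F_t\big]\,ds.\tag{5}$$

For $s\le1$, the conditional second moment of $Z_{t+s}-Z_t$ is at most $Cs$. Since $\sigma$ is Lipschitz, that of $Z_{t+s}-Z_t-\sigma(Z_t)(B_{t+s}-B_t)$ is at most $Cs^2$. Hence the stochastic integral in $Z_{t+s}-\hat Z_s$ has conditional second moment at most $Cs^3$. For $h\le1$, it follows that
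$$\Delta(Z_t,v_t,h)\le\mathbb E\Big[\frac1h\int_t^{t+h}\big(\mathbf 1_{\{Z_u\notin\Sigma\}}+\|v_u-v_t\|\big)\,du\,\Big|\,\mathcal F_t\Big]+C\sqrt h.$$

The average inside the expectation is bounded. By Lebesgue's differentiation theorem and Fubini's theorem, for almost every $t$ it tends to zero almost surely on $\{Z_t\in\Sigma\}$. Conditional dominated convergence gives $\Delta(Z_t,v_t,2^{-j})\to0$ almost surely on that event.

The scaling used in (5) also shows that $\Delta(z,v,h)\le4\Delta(z,v,h')$ for $h'/2\le h\le h'$. The limit therefore holds as $h\downarrow0$. Since $\mathscr S$ is countable, the lemma follows. ∎

**Lemma 3.** *Let $z\in\Omega$, let $(z,v)$ be typical, and let $\nu\in\partial U(z)-\partial U(z)$ for some $U\in\mathcal U$. Then $\nu^{\mathrm T}\sigma(z)=0$ and $\nu^{\mathrm T}[c_r(z)\,;0]\to\nu^{\mathrm T}v$ as $r\downarrow0$.*

*Proof.* Given $\epsilon>0$, take $\Sigma\ni z$ from Lemma 1. For arbitrary points $y,y'$, (3) implies
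$$|\nu^{\mathrm T}(y-y')|\le\epsilon\|y-y'\|+(\|\nu\|+\epsilon)\big(\operatorname{dist}(y,\Sigma)+\operatorname{dist}(y',\Sigma)\big).\tag{6}$$
Take $y=\zeta_r$ and $y'=z$, divide by $r$, and let $r\downarrow0$. Since $I_r$ is bounded in $L^2$, $|\nu^{\mathrm T}\sigma(z)\xi_\theta|\le\epsilon\|\sigma(z)\xi_\theta\|$ almost surely. As $\epsilon$ is arbitrary, $\nu^{\mathrm T}\sigma(z)=0$.

The maps $G_r$ are uniformly Lipschitz and vanish at $0$. Every sequence $r\downarrow0$ therefore has a subsequence along which $G_r\to G$ locally uniformly. Along that subsequence,
$$I_r\to I:=\theta v+\int_0^\theta G(\xi_s)\,d\xi_s\quad\text{in }L^2.$$

Let $(\theta',\xi')$ be a second copy of $(\theta,\xi)$ such that, given $\xi_\theta$, the two are independent and have the same conditional law. Both pairs have the same unconditional law, and $\xi'_{\theta'}=\xi_\theta$ almost surely. Primes denote quantities computed from the second pair. The terms of order $r$ in (4) cancel, so
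$$\zeta_r-\zeta_r'=r^2(I_r-I_r').$$
Apply (6) to $\zeta_r$ and $\zeta'_r$, divide by $r^2$, and use typicality for each copy. In the limit, $|\nu^{\mathrm T}(I-I')|\le\epsilon\|I-I'\|$ almost surely.

As $\epsilon$ is arbitrary, $\nu^{\mathrm T}I=\nu^{\mathrm T}I'$. Conditionally independent copies that coincide have a degenerate conditional law. Hence $\nu^{\mathrm T}I=f(\xi_\theta)$ for a Borel function $f$ that *does not depend on time*. With $a:=\nu^{\mathrm T}v$ and $g:=G^{\mathrm T}\nu$, this means that for almost every $s\in(0,1)$,
$$f(\xi_s)=as+\int_0^sg(\xi_u)^{\mathrm T}d\xi_u\quad\text{almost surely}.\tag{7}$$

Choose two such times $s_1<s_2$, and let $P_s$ denote the heat semigroup. Conditioning at time $s_1$ gives $f=P_{s_2-s_1}f-a(s_2-s_1)$ almost everywhere. The right side is smooth because $f(\xi_{s_2})\in L^2$. Thus $f$ may be taken smooth, and (7) then holds for all $s\in[0,1]$ by continuity.

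Comparison with Itô's formula yields $\nabla f=g$ and $\operatorname{tr}\nabla^2f=2a$ on $\mathbb R^m$. Consequently, $g$ is harmonic and globally Lipschitz, with $g(0)=0$. By Liouville's theorem, $g(w)=Hw$ for a constant matrix $H$, and $\operatorname{tr}H=2a$. Along the subsequence,
$$\nu^{\mathrm T}[c_r(z)\,;0]=\frac12\sum_k\nu^{\mathrm T}G_r(e_k)e_k\ \to\ \frac12\operatorname{tr}H=\nu^{\mathrm T}v.$$
Since the original sequence was arbitrary, the limit holds as $r\downarrow0$. ∎

*Proof of Theorem 1.* The orthogonal complement of $T_{\mathcal U}(z)$ is spanned by finitely many of the vectors $\nu$ in Lemma 3. Lemmas 2 and 3 therefore give (2) with $z=Z_t$ and $q=b_t$, almost everywhere. ∎

**Corollary 1.** *Under the hypotheses of Thm. 1, replacing $F$ by $\tilde F_{\mathcal U}$ does not change the solutions to (1). In particular, if $\tilde F_{\mathcal U}(z)\subseteq\{f(z)\}$ for a Borel map $f$ and all $z$, then every solution to (1) solves $dX=f\,dt+\sigma\,dB$.*

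The following example shows that the correction in (2) cannot be omitted.

**Example 1.** Let $n=2$, $m=1$, and $\sigma(x)=[-x_2\,;x_1]$, so that $c_r(x)=-x/2$. Let $F(x)=\{-ax\mid\frac12\le a\le1\}$ on the unit circle and $F(x)=\{-x\}$ elsewhere. Take $U(x)=\max\{\|x\|-1,0\}$.

The deterministic rule would remove every direction on the circle. Off the circle, the generator of $\|x\|^2$ is $-\|x\|^2$, so convergence to the origin would be concluded. However, $X_t=[\cos B_t\,;\sin B_t]$ is a solution. Its drift, $-X_t/2$, is exactly the direction that (2) retains. △

**Remark 1.** Continuity of $\sigma$ is not sufficient for Thm. 1. Let $0<\alpha<\frac12$, and let $R$ be a reflecting Brownian motion with reflection term $L$. Changing time by the inverse of $s\mapsto\int_0^sR_u^{-2\alpha}du+L_s$ gives a classical sticky diffusion, which solves
$$dX=\mathbf 1_{\{X=0\}}\,dt+|X|^\alpha dB.$$
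It spends positive time at $0$ with drift $1$, whereas (2) with $U(x)=|x|$ allows only the drift $0$.

## 5. Generalized generators

A kink that is crossed by the noise produces a local time term. The following class excludes such kinks and allows those that are tangent to the noise.

**Definition 3.** A function $V\in\operatorname{Lip}(\Omega,\mathbb R)$ is *$\sigma$-smooth* if there are $g_1,\dots,g_m\in\operatorname{Lip}(\Omega,\mathbb R)$ such that $\nabla V^{\mathrm T}[\sigma_k\,;0]=g_k$ Lebesgue almost everywhere. For such $V$, let
$$\ell_r(z,p,q):=p^{\mathrm T}[q-c_r(z)\,;1]+\frac1{2r}\sum_k\Big(g_k\big(x+r\sigma_k(z),t\big)-g_k(z)\Big).$$
The *$\mathcal U$-generalized generator* of $V$ is the set
$$\mathcal L_{\mathcal U}V(z):=\Big\{a\in\mathbb R\ \Big|\ \exists q\in\tilde F_{\mathcal U}(z):\ \lim_{r\downarrow0}\ell_r(z,p,q)=a,\ \forall p\in\partial V(z)\Big\}.$$
△

If $\sigma=0$, every locally Lipschitz function is $\sigma$-smooth, and $\mathcal L_{\mathcal U}V$ is the set-valued derivative of [3] for the reduced inclusion. If $V\in\mathcal C^2$, then $\ell_r$ converges to the usual generator with drift $q$. Other examples of $\sigma$-smooth functions are Lipschitz functions of the noise-free coordinates, and arbitrary norms when $\sigma_k(x)$ is a constant multiple of $x$.

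**Theorem 2.** *Let $V$ be regular and $\sigma$-smooth, and let $\mathcal U$ be as in Thm. 1. Along every solution to (1),*
$$dV(X_t,t)=a_t\,dt+\sum_kg_k(X_t,t)\,dB^k_t,\tag{8}$$
*where, almost everywhere,*
$$a_t=\lim_{r\downarrow0}\ell_r([X_t\,;t],p,b_t),\qquad\forall p\in\partial V(X_t,t).\tag{9}$$
*In particular, $a_t\in\mathcal L_{\mathcal U}V(X_t,t)$ almost everywhere.*

*Proof.* Work on $[t_0,\tau_j]$, near a compact set, and write $\hat\sigma_k:=[\sigma_k\,;0]$. Let $V^\epsilon:=V*\rho_\epsilon$ be a standard mollification, and put $g_k^\epsilon:=\hat\sigma_k^{\mathrm T}\nabla V^\epsilon$. Then
$$g_k^\epsilon(z)=(g_k*\rho_\epsilon)(z)+\int(\hat\sigma_k(z)-\hat\sigma_k(y))^{\mathrm T}\nabla V(y)\,\rho_\epsilon(z-y)\,dy.$$
The integral is $O(\epsilon)$ and its gradient is $O(1)$. Hence $g_k^\epsilon\to g_k$ uniformly, with bounded Lipschitz constants. At almost every point,
$$\hat\sigma_k^{\mathrm T}\nabla^2V^\epsilon\hat\sigma_k=\hat\sigma_k^{\mathrm T}\nabla g_k^\epsilon-\Big(\frac{\partial\hat\sigma_k}{\partial z}\hat\sigma_k\Big)^{\mathrm T}\nabla V^\epsilon.$$
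The left side is continuous, so it is bounded at every point, uniformly in $\epsilon$. The drifts in Itô's formula for $V^\epsilon(X_t,t)$ are therefore uniformly bounded. In the limit, $V(X_t,t)-\sum_k\int g_k\,dB^k$ is an adapted Lipschitz process. This proves (8) with a bounded, progressively measurable $a$.

Set $Y_t:=V(X_t,t)$. The process $[X\,;Y]$ has the bounded drift $[b\,;a]$ and the locally Lipschitz noise coefficients $[\sigma_k\,;g_k]$, so Thm. 1 applies to it. Use the regular function
$$U(x,y,t):=\max\{V(x,t)-y,\,0\}.$$
On the graph of $V$, its Clarke gradient contains $0$ and all vectors $[p_x\,;-1\,;p_t]$ with $[p_x\,;p_t]\in\partial V$ [17, Prop. 2.3.12]. Testing the limit in (2) against these vectors gives (9). The last assertion follows from Thm. 1 applied to $X$. ∎

## 6. Stability

### 6.1 Lyapunov stability

With Thm. 2 available, the classical supermartingale argument [19] applies to the reduced inclusion. The convention $\sup\emptyset=-\infty$ is used.

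**Theorem 3.** *Let $0\in\mathcal D$, and let $V$ and $\mathcal U$ be as in Thm. 2. Let $\underline W,\overline W,W$ be continuous on $\mathcal D$, with $\underline W$ and $\overline W$ positive definite and $W\ge0$. Suppose that*
$$\underline W(x)\le V(x,t)\le\overline W(x),\qquad\sup\mathcal L_{\mathcal U}V(x,t)\le-W(x),\qquad\forall(x,t)\in\Omega.$$

*(a) If $\{\|x\|\le\rho\}\subset\mathcal D$, then every solution with $\|x_0\|<\rho$ satisfies*
$$\mathbb P\Big(\sup_t\|X_t\|>\rho\Big)\le\frac{\overline W(x_0)}{\min_{\|x\|=\rho}\underline W(x)}.$$

*(b) If $\mathcal D=\mathbb R^n$ and $\underline W$ is radially unbounded, then every maximal solution is complete. Almost surely, it is bounded and $\int_{t_0}^\infty W(X_t)\,dt<\infty$. If $W$ is also positive definite, then $X_t\to0$ almost surely.*

*Proof.* By Thm. 2, the process $V(X_t,t)+\int_{t_0}^tW(X_s)\,ds$, stopped at any $\tau_j$, is a nonnegative supermartingale. The maximal inequality gives (a).

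In case (b), the same inequality gives almost sure boundedness, and hence completeness. The supermartingale convergence theorem shows that the integral is finite and that $V(X_t,t)$ converges. If $W$ is positive definite, then $\liminf\|X_t\|=0$. The limit of $V(X_t,t)$ is therefore zero, and $X_t\to0$. ∎

In the following example, the noise may be tangent to the switching lines on an irregular subset.

**Example 2.** Let $F(x)=[\{-x_1\}\,;\{-x_2\}+H(x_1)]$, where $H=[-3,3]$ at the nonzero integers and $H=\{0\}$ elsewhere. Let $\sigma:\mathbb R^2\to\mathbb R^2$ be any $1$-Lipschitz map with $\|\sigma(x)\|\le\min\{\|x\|,1\}$.

For $V(x)=\|x\|^2$, the unreduced generator takes a value of at least $2$ at $[1\,;1]$, so the usual test is inconclusive. Let $\mathcal U=\{|x_1-j|\mid j\in\mathbb Z\setminus\{0\}\}$. Since $\|c_r\|\le\frac12$, the set $\tilde F_{\mathcal U}$ is empty on every switching line. Hence $\sup\mathcal L_{\mathcal U}V\le-\|x\|^2$, and every maximal solution converges to the origin almost surely. △

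### 6.2 Exactness for semialgebraic data

For semialgebraic data, the reduction cannot be improved. A deterministic counterpart for stratified systems is the essential velocity multifunction of [20].

**Theorem 4.** *Let $\mathcal D$, $F$, and $\sigma$ be semialgebraic. There is a countable collection $\mathcal U$ of regular functions such that every $q\in\tilde F_{\mathcal U}(x_0,t_0)$ is the initial drift of a solution from $(x_0,t_0)$ with $\tau>t_0$ and continuous drift. Consequently:*

*(a) The closure of the graph of $\tilde F_{\mathcal U}$ is the smallest closed subset of $\Omega\times\mathbb R^n$ that contains $(X_t,t,b_t)$ almost everywhere along every solution.*

*(b) For $V\in\mathcal C^2(\Omega,\mathbb R)$ and continuous $W$, the process $V(X_t,t)+\int W(X_s)\,ds$ is a local supermartingale along every solution if and only if $\sup\mathcal L_{\mathcal U}V\le-W$ on $\Omega$.*

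*Proof.* For a semialgebraic $\mathcal C^4$ submanifold $M\subset\Omega$, let $\Gamma_M$ be the set of pairs $(z,q)$, with $z\in M$ and $q\in F(z)$, that satisfy (2) with the tangent space $T_zM$ in place of $T_{\mathcal U}(z)$. This set is semialgebraic. Call $M$ *good* if $\sigma|_M$ is $\mathcal C^4$ and every point of $\Gamma_M$ lies on a $\mathcal C^4$ section of $\Gamma_M$ over $M$.

Every semialgebraic subset of $\Omega$ is a finite disjoint union of good manifolds. The proof is by induction on the dimension, using $\mathcal C^4$ cell decomposition [21, Ch. 7]. Points are good. Split the set into cells $M$ on which $\sigma$ is $\mathcal C^4$. For each $M$, take a cell decomposition compatible with $\Gamma_M$ and $M\times\mathbb R^n$. It induces a partition of $M$ into cells $M'$.

If $\dim M'=\dim M$, then $M'$ is open in $M$, so $\Gamma_{M'}$ is a union of cells that project onto $M'$. Such a cell has a $\mathcal C^4$ section through each of its points, so $M'$ is good. The induction hypothesis applies to the remaining cells.

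Partition $\Omega$ in this way. Cover each $M$ of positive codimension by countably many sets $\{\chi>0\}$. Here $\chi\ge0$ is smooth and compactly supported in an open set in which $M$ is the zero set of a $\mathcal C^1$ submersion $h$. Let $\mathcal U$ consist of the regular functions $\|\chi h\|$. The differences of Clarke gradients of $\|\chi h\|$ span the normal space of $M$ on $M\cap\{\chi>0\}$, and they vanish elsewhere. Hence the graph of $\tilde F_{\mathcal U}$ is $\bigcup_M\Gamma_M$.

Let $f$ be a $\mathcal C^4$ section through a given point of $\Gamma_M$. The fields $[\sigma_k\,;0]$ are then tangent to $M$. Since $\sigma$ is locally Lipschitz, $c_r$ converges on $M$ to the Stratonovich correction $c$ of $\sigma|_M$, and $[f-c\,;1]$ is tangent to $M$ as well. The Stratonovich equation on $M$ with these fields has a local solution, whose Itô drift is $f$. This proves the first assertion.

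Statements (a) and (b) follow from this assertion, Thm. 1, and Itô's formula. ∎

## 7. The role of regularity

The following theorem shows that Thm. 1 fails for nonpathological functions, even when the noise is scalar and additive.

**Theorem 5.** *Let $B$ be a scalar Brownian motion. There exist a closed set $E\subset\mathbb R^3$, a constant $\lambda>0$, and a $1$-Lipschitz process $Y$, adapted to the filtration of $B$, with the following properties.*

*(a) If $w$ and $y$ have locally bounded variation, then $|\{t\mid(t,w(t),y(t))\in E\}|=0$.*

*(b) Almost surely, $\frac1T\int_0^T\mathbf 1_E(t,B_t,Y_t)\,dt\to\lambda$ as $T\to\infty$.*

*(c) Let $\sigma:=[1\,;0\,;0]$ and*
$$F(x,t):=\{0\}\times[-1,1]\times\Big\{(a-1)x_3\ \Big|\ 0\le a\le\tfrac2\lambda\mathbf 1_E(t,x_1,x_2)\Big\}.$$
*The map $F$ is upper semicontinuous, with nonempty, compact, convex values. For every locally integrable $d$, every solution to $\dot x\in F(x,t)+\sigma d(t)$ satisfies $\dot x_3=-x_3$. However, from every initial state $[0\,;0\,;x_3]$ with $x_3\ne0$ at $t_0=0$, (1) has a solution whose third component diverges almost surely.*

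*(d) For this inclusion, the conclusion of Thm. 1 fails for $\mathcal U=\{U\}$, with some Lipschitz, nonpathological function $U$.*

The process $Y$ records one bit of the noise at each of infinitely many scales. The correlation between a recorded bit and the current noise decays in time. A deterministic curve can imitate this decay only by changing the record, which requires time outside $E$. The amplitudes are square summable but not summable, a device familiar from constructions of unrectifiable sets such as [22]. Step 4 uses the width functions of Alberti, Csörnyei, and Preiss (see [23]).

*Proof.* **Step 1: The set.** Let $\phi(s):=\operatorname{dist}(s,\mathbb Z)$. Let $\psi$ be the $1$-periodic function that equals $1$ on $[\frac14,\frac12)$, $-1$ on $[\frac12,\frac34)$, and $0$ on the rest of $[0,1)$. Put
$$\kappa:=\frac2\pi\int_0^1e^{-s/2}\psi(s)\,ds>0,$$
and fix $\eta\in(0,\frac12)$ with $2\eta+8\eta^2<\kappa$. Set
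$$\epsilon_k:=\eta/k,\qquad\delta_k:=\eta2^{-k},\qquad H_k:=\epsilon_1+\dots+\epsilon_k.$$
Choose negative integer powers $r_k$ of $4$ such that $r_{k+1}\le\frac12\epsilon_k\delta_kr_k$. A *$k$-cell* is an interval $[jr_k,(j+1)r_k)\subset[0,1)$, with $j$ an integer. The compact set
$$A:=\{t\in[0,1]\mid\phi(t/r_k)\ge\delta_k\text{ for all }k\}$$
has measure at least $1-2\eta$. For $\beta\in\{-1,0,1\}^{\mathbb N}$, define
$$\Phi(t,\beta):=\sum_k\epsilon_kr_k\beta_k\,\phi(t/r_k),\qquad S_N(t,w,\beta):=\frac1{H_N}\sum_{k\le N}\epsilon_k\beta_k\sin\Big(\frac w{\sqrt{r_k}}\Big)\psi(t/r_k).$$

The $i$th partial sum of $\Phi$ is $H_i$-Lipschitz in $t$, and the remaining tail is at most $r_{i+1}/2$ in absolute value. Hence, if $t,t'\in A$ and $\beta,\beta'$ first differ at the index $i$, then
$$|\Phi(t,\beta)-\Phi(t',\beta')|+H_i|t-t'|\ge\tfrac12\epsilon_ir_i\,\phi(t/r_i).\tag{10}$$
In particular, the continuous map $(t,\beta)\mapsto(t,\Phi(t,\beta))$ is injective on the compact set $A\times\{-1,0,1\}^{\mathbb N}$, so its inverse is continuous. Define the Borel set
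$$E_0:=\Big\{(t,w,\Phi(t,\beta))\ \Big|\ t\in A,\ \limsup_NS_N(t,w,\beta)>0\Big\}.$$
It is $2\pi$-periodic in $w$.

**Step 2: Deterministic curves.** Let $K\subset A$ be compact, and let $w,y$ be $L$-Lipschitz on $K$, with $(t,w(t),y(t))\in E_0$ for all $t\in K$. The claim is that $|K|=0$.

Write $y(t)=\Phi(t,\beta(t))$, where $\beta$ is continuous on $K$. Call a $k$-cell *mixed* if $(\beta_1,\dots,\beta_k)$ is not constant on the part of $K$ in its closed middle half. Let $M_k$ be the union of the mixed $k$-cells.

The vector $(\beta_1,\dots,\beta_k)$ is locally constant on $K$. The middle half of a mixed cell therefore contains a complementary interval $(t,t')$ of $K$ at whose endpoints this vector differs. Let $i\le k$ be the first index of difference. The right side of (10) is at least $\epsilon_kr_k/8$ if $i=k$, and at least $r_k$ if $i<k$. In both cases,
$$\frac{\epsilon_kr_k}{8(L+H_k)}\le t'-t\le r_k.$$
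Since $\delta_k(L+H_k)\to0$, these ranges of lengths are disjoint for large $k$. The complementary intervals have total length at most $1$, so
$$\sum_k\frac{\epsilon_k|M_k|}{L+H_k}<\infty.$$
Since $H_N\to\infty$, Kronecker's lemma gives
$$\frac1{H_N}\sum_{k\le N}\epsilon_k\mathbf 1_{M_k}(t)\to0\quad\text{for almost every }t.\tag{11}$$

On each unmixed $k$-cell whose middle half contains a point $t^*\in K$, set $\alpha_k:=\beta_k(t^*)\sin(w(t^*)/\sqrt{r_k})$. On the other cells, set $\alpha_k:=0$. For $t\in K$,
$$\Big|\Big(\beta_k(t)\sin\frac{w(t)}{\sqrt{r_k}}-\alpha_k(t)\Big)\psi(t/r_k)\Big|\le\mathbf 1_{M_k}(t)+L\sqrt{r_k}.\tag{12}$$
The function $\alpha_k(t)\psi(t/r_k)$ has mean zero on every $k$-cell and is constant on every $(k+1)$-cell. The partial sums of $\sum_k\epsilon_k\alpha_k(t)\psi(t/r_k)$ thus form an $L^2$-bounded martingale on $[0,1)$, which converges almost everywhere.

Together with (11) and (12), this gives $S_N(t,w(t),\beta(t))\to0$ for almost every $t\in K$. By the definition of $E_0$, $|K|=0$.

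**Step 3: The process.** First let $w_t:=w_0+B_t$, where $w_0$ is uniform on $[0,2\pi)$ and independent of $B$. On the $k$-cell with left endpoint $s$, let $\bar\beta_k:=\operatorname{sgn}\sin(w_s/\sqrt{r_k})$. Starting from $\mu_0:=0$, define
$$\beta_k(t):=\bar\beta_k(t)\,\mathbf 1_{\{|\mu_{k-1}(t)|\le1/2\}},\qquad \mu_k(t):=\mu_{k-1}(t)+\epsilon_k\beta_k(t)\phi'(t/r_k),$$
where $\phi'$ is the right derivative.

Each $\beta_k$ is constant on $k$-cells and is determined at their left endpoints. The partial sums of $Y_t:=\Phi(t,\beta(t))$ are continuous, with derivatives $\mu_k\in[-1,1]$. Hence $Y$ is adapted and $1$-Lipschitz, and $Y_0=Y_1=0$.

For each sample path, $(\mu_k)$ is a martingale on $[0,1)$ with $\int_0^1\mu_k^2\,dt\le2\eta^2$. By the maximal inequality, $\beta(t)=\bar\beta(t)$ outside a set of times of measure at most $8\eta^2$.

For $t$ in the $k$-cell that starts at $s$,
$$\mathbb E\Big[\bar\beta_k(t)\sin\frac{w_t}{\sqrt{r_k}}\Big]=e^{-(t-s)/(2r_k)}\,\mathbb E\Big|\sin\frac{w_s}{\sqrt{r_k}}\Big|=\frac2\pi e^{-(t-s)/(2r_k)}.$$
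Therefore $\mathbb E\int_0^1S_N(t,w_t,\bar\beta(t))\,dt=\kappa$ for every $N$. Since $|S_N|\le1$, the reverse Fatou lemma shows that $\limsup_NS_N(t,w_t,\bar\beta(t))>0$ on a set of $(dt\times\mathbb P)$-measure at least $\kappa$.

It follows that the expected occupation measure of $(t,\,w_t\bmod2\pi,\,Y_t)$ on $[0,1]$ gives $E_0$ mass at least $\kappa-2\eta-8\eta^2>0$. Choose a compact set $E_1\subset E_0\cap\{0<w<2\pi\}$ of mass $\lambda>0$, and put
$$E:=E_1+(\mathbb Z\times2\pi\mathbb Z\times\{0\}).$$

Repeat the construction of $Y$ on every interval $[j,j+1]$. Stationary Brownian motion on the circle is ergodic, so Birkhoff's theorem gives (b) with $w_t$ in place of $B_t$. The same conclusion holds for $w_0=0$, because the law of $B_1\bmod2\pi$ is absolutely continuous. This proves (b).

A function of bounded variation is differentiable almost everywhere. Every set of positive measure therefore contains a compact set of positive measure on which the function is Lipschitz. Step 2, applied to each translate of $E_1$, proves (a).

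In (c), upper semicontinuity holds because $E$ is closed, and the deterministic assertion follows from (a). The process
$$X_t:=\Big[B_t\,;\,Y_t\,;\,x_3\exp\Big(-t+\frac2\lambda\int_0^t\mathbf 1_E(s,B_s,Y_s)\,ds\Big)\Big]$$
solves (1), and its third component diverges by (b).

**Step 4: The nonpathological function.** Write points of $\mathbb R^3$ as $(t,v)$, with $v=(x_1,x_2)$. Let $E'\subset E$ be a compact set in which $(t,B_t,Y_t)$ spends positive time with positive probability. By (a), $E'$ has empty interior.

For every $\delta>0$ and every open $O\supset E'$, there is $u\in\mathcal C_c^\infty(O)$ such that
$$|u|\le\delta,\qquad\|\nabla_vu\|\le\delta,\qquad-\delta\le\partial_tu\le1+\delta,\qquad\partial_tu=1\text{ near }E'.\tag{13}$$
To see this, let $N_j$ be the open $1/j$-neighborhood of $E'$, and define
$$\Lambda_j(t,v):=\sup_\gamma\Big(\big|\{s\le t\mid(s,\gamma(s))\in N_j\}\big|-\frac\delta2\operatorname{Var}\gamma\Big).$$
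The supremum is taken over paths $\gamma:(-\infty,t]\to\mathbb R^2$ of bounded variation, possibly discontinuous, with $\gamma(t)=v$.

Changing the endpoint shows that $\Lambda_j\ge0$ is $\frac\delta2$-Lipschitz in $v$. Extending or truncating paths shows that $0\le\partial_t\Lambda_j\le1$, with $\partial_t\Lambda_j=1$ on $N_j$.

Moreover, $\sup\Lambda_j\to0$. Otherwise, along a subsequence, there would be uniformly bounded paths of uniformly bounded variation whose times in $N_j$ are bounded away from zero. By Helly's theorem and the reverse Fatou lemma, a limit path would spend positive time in $E'$, contrary to (a). Mollifying $\Lambda_j$ for large $j$ and multiplying by a fixed cutoff function gives (13).

Apply (13) successively with $\delta=2^{-i}$ to obtain functions $u_i\in\mathcal C_c^\infty(O_i)$. The open sets are chosen so that $E'\subset O_{i+1}\subset N_{i+1}$ and $\partial_tu_i=1$ on $O_{i+1}$. Put
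$$U:=\sum_{i\ge1}(-1)^{i+1}u_i.$$
The partial sums have time derivatives in $[-1,2]$, and the series for $U$ and $\nabla_vU$ converge uniformly. Hence $U$ is Lipschitz and $\nabla_vU$ is continuous. Off $E'$, the sum is locally finite. Thus $\partial U$ is a singleton off $E'$, and on $E'$ its elements can differ only in their time components.

They do differ there. Every ball centered on $E'$ contains points outside $O_{i+1}$ for all large $i$. By connectedness, it meets the open set $O_{i+1}\setminus\operatorname{supp}u_{i+1}$, on which $\partial_tU$ equals $1$ or $0$ according to the parity of $i$. Consequently, $\partial U-\partial U$ contains the unit time vector at every point of $E'$.

Let $s\mapsto(t(s),v(s))$ be absolutely continuous. Suppose that the curve lies in $E'$ with $\dot t\ne0$ on a set of positive measure. That set has a compact subset of positive measure on which $t(\cdot)$ is bi-Lipschitz and $v(\cdot)$ is Lipschitz. Reparametrizing by $t$ contradicts Step 2. Hence $\dot t=0$ for almost every $s$ at which the curve lies in $E'$, and $U$ is nonpathological.

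Finally, regard $U$ as a function of $(x,t)$. The vector $[q-c_r\,;1]$ has time component $1$, so $\tilde F_{\{U\}}(x,t)$ is empty whenever $(t,x_1,x_2)\in E'$. The solution $X$ spends positive time at such points with positive probability. This proves (d). ∎

## 8. Conclusion

Regular functions identify infeasible directions in differential inclusions with locally bounded drift and locally Lipschitz noise, however degenerate, once the drift is corrected as in (2). The reduction gives a chain rule and a stability theorem for regular, $\sigma$-smooth candidate Lyapunov functions, and it is exact for semialgebraic data. Nonpathological functions, which serve equally well in the deterministic theory, can remove directions that stochastic solutions use.

Remark 1 rules out noise coefficients that are only Hölder continuous with exponent below $\frac12$. Whether a form of the reduction holds for exponents in $[\frac12,1)$ is not settled here.
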